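Claude

*Autonomous unpublished manuscript*

LETTER

# Sparse Recovery with the Kernelized Elastic Net on High-Dimensional Spheres: A Cascade of Sharp Phase Transitions

**Kernelized elastic net regularization (KENReg) fits a response by kernel functions centered at the $m$ sample points. Feng, Lv, Hang, and Suykens (2016) asked when it identifies the centers of an $s$-sparse expansion and suggested that kernelization helps. This letter answers the question for uniform points on the sphere in $\mathbb R^d$, with $m=d^{\theta+o(1)}$ for a noninteger $\theta>1$. The kernel is a nondegenerate inner product kernel, such as the gaussian. The nonzero coefficients have equal size and random signs, and $d^\gamma\le s\le m^{1-\gamma}$ for some $\gamma>0$. The answer is not monotone in $s$. First, each integer $1\le l<\theta$ contributes a window of sparsity levels, from about $d^l/(2\,l!\log m)$ to about $2d^l\log m/l!$. Inside a window, every fixed choice of the two regularization parameters misses the signed support with high probability, even without noise. Second, outside the windows, KENReg with a small ridge parameter succeeds under an explicit condition on the gaussian noise level. All $2\lfloor\theta\rfloor$ edges are therefore sharp, including their constants. Third, away from the windows, the noise condition is optimal among all estimators up to a constant factor.**

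## 1 Introduction

Let $x_1,\dots,x_m$ be design points, $\mathbf y\in\mathbb R^m$ a response vector, and $\mathcal K$ a kernel with matrix $K=(\mathcal K(x_i,x_j))_{i,j\le m}$. The elastic net of Zou and Hastie (2005), applied to the dictionary $\{\mathcal K(x_i,\cdot)\}$, is

$$\text{(KENReg)}\qquad \boldsymbol\alpha_{\mathbf z}=\arg\min_{\boldsymbol\alpha\in\mathbb R^m}\ \frac1m\|\mathbf y-K\boldsymbol\alpha\|_2^2+\lambda_1\|\boldsymbol\alpha\|_1+\lambda_2\|\boldsymbol\alpha\|_2^2 .$$

We allow $\lambda_1>0$ and $\lambda_2\ge0$, which includes the kernelized Lasso. Suppose that $\mathbf y=K\boldsymbol\alpha_\star+\boldsymbol\varepsilon$, where $\boldsymbol\alpha_\star$ has $s$ nonzero entries. *Recovery* means that $\boldsymbol\alpha_{\mathbf z}$ and $\boldsymbol\alpha_\star$ have the same support and the same signs.

Feng et al. (2016) proved that KENReg selects no false center if a kernelized irrepresentable assumption holds. This leaves open how many centers can be recovered with a given kernel, whether the ridge term increases that number, and what is gained over the classical elastic net.

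General results on sparse recovery do not settle these questions. The irrepresentable conditions of Zhao and Yu (2006) and Jia and Yu (2010) have to be verified for the design at hand. For a standard gaussian design with $d$ rows and $m$ columns, Wainwright (2009) found a single sharp threshold for the Lasso, at $s\approx d/(2\log m)$. Candès and Plan (2009) treated random signs for incoherent designs, but the columns of the kernel matrices considered here are almost parallel. Results on spike deconvolution (Duval & Peyré, 2017; Poon, Keriven, & Peyré, 2019) concern fine grids or continuous dictionaries under nondegeneracy or separation conditions.

**1.1 Objectives of the Letter.** We study these questions on high-dimensional spheres, for signals with equal magnitudes and random signs.

First, we locate the sparsity levels at which KENReg works. As $s$ grows, recovery is lost and regained repeatedly. For the gaussian kernel with $m=d^{3.5}$ and a fixed signal-to-noise ratio, it is possible at $s=d^{1/2}$, $d^{3/2}$, and $d^{5/2}$, and it fails at $s=d$, $d^2$, and $d^3$.

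Second, we determine the effect of the ridge term. No value of $\lambda_2$ narrows any of the failure windows, to first order.

Third, we quantify the benefit of kernelization. The classical elastic net on the raw points cannot pass $s\approx2d$, whereas at low noise KENReg reaches $s=m^{1-\gamma}$ for every sufficiently small $\gamma>0$.

Section 2 states the results. Sections 3 and 4 treat the inside and the outside of the windows. Section 5 relates the results to interpolation, kernelization, and noise, and section 6 concludes. Proofs omitted from the main text are in the appendix.

## 2 Preliminaries and Main Results on Sparse Recovery

**2.1 Difficulties in the Analysis and Proposed Method.** The same points index the observations and the dictionary, so neither the rows nor the columns of $K$ are independent. The Gram matrix of the true atoms has eigenvalues on several polynomially separated scales. In the middle of a window, we have no usable approximation of its inverse. Moreover, a statement about all of KENReg must cover every $\lambda_2\in[0,\infty)$.

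For the negative result we therefore avoid computing the dual certificate. We estimate only its average correlation with a family of test vectors that does not depend on $(\lambda_1,\lambda_2)$, using trace inequalities. A planting argument on the signs turns this average into a violated optimality condition. Two inequalities of Littlewood-Offord type cover the cases that the planting argument does not reach.

**2.2 Construction of an Instrumental Gram Matrix.** Let the points lie on the unit sphere $\mathbb S^{d-1}$, and let $\mathcal K(x,x')=h(\langle x,x'\rangle)$ with $h(t)=\sum_kh_kt^k$ and $\sum_k|h_k|<\infty$.

Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$, so that $N_0=1$, $N_1=d$, and $N_k\sim d^k/k!$. Let $\psi_k(x)\in\mathbb R^{N_k}$ list a basis of this space that is orthonormal for the uniform probability measure. Then

$$\langle\psi_k(x),\psi_k(x')\rangle=N_kP_k(\langle x,x'\rangle),$$

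where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. The recurrence $(2k+d-2)tP_k=(k+d-2)P_{k+1}+kP_{k-1}$ shows that $t^n$ is a convex combination of $P_0,\dots,P_n$ in which the weight of $P_n$ tends to 1 as $d\to\infty$. Hence $h=\sum_k\hat h_kP_k$ with $\sum_k|\hat h_k-h_k|\to0$.

Let $\Psi_k$ be the $m\times N_k$ matrix with rows $\psi_k(x_i)^\top$, and put $Q_k=\Psi_k\Psi_k^\top/N_k$. For an integer $L$, let $\Psi=[\Psi_0,\dots,\Psi_L]$, and let $\Xi$ be diagonal with the value $\hat h_k/N_k$ on block $k$. Following Ghorbani, Mei, Misiakiewicz, and Montanari (2021), we split

$$K=\Psi\Xi\Psi^\top+\kappa I+E,\qquad \kappa=\sum_{k>L}\hat h_k,\qquad E=\sum_{k>L}\hat h_k(Q_k-I). \tag{2.1}$$

The Gram matrix of the dictionary is $G=K^2/m$. We compare it with $\Gamma=\sum_{k=0}^{L+1}\Gamma_k$, where

$$\Gamma_k=g_kQ_k,\quad g_k=\frac{\hat h_k^2}{N_k}\quad(k\le L),\qquad \Gamma_{L+1}=g_{L+1}I,\quad g_{L+1}=\frac{\kappa^2}m .$$

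**2.3 Assumptions and Recovery Thresholds.** All limits are taken as $d\to\infty$.

**Assumption 1** (Design Assumption). The points $x_i$ are independent and uniform on $\mathbb S^{d-1}$, and $\log m/\log d\to\theta\in(L,L+1)$ for an integer $L\ge1$.

**Assumption 2** (Kernel Assumption). The function $h$ does not depend on $d$, and the numbers $h_0,\dots,h_L$ and $\sum_{k>L}h_k$ are nonzero.

This covers the gaussian kernel of any fixed bandwidth. It also covers indefinite kernels such as $h(t)=e^{-t}$.

**Assumption 3** (Sparse Representation Assumption). The support $S$ is a fixed set of size $s$, where $d^\gamma\le s\le m^{1-\gamma}$ for some fixed $\gamma>0$. For $i\in S$, $\alpha_{\star,i}=a\zeta_i$, where $a>0$ and the $\zeta_i$ are independent uniform signs, independent of the design and the noise.

The amplitude $a$ and the noise level may depend on $d$.

**Theorem 1.** *Let assumptions 1 to 3 hold, and fix $\delta\in(0,1)$. Suppose that for some $l\in\{1,\dots,L\}$,*

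$$(1+\delta)\frac{N_l}{2\log m}\le s\le(1-\delta)\,2N_l\log m. \tag{2.2}$$

*Then there are a constant $c_\delta>0$ and a set of designs of probability $1-o(1)$ with the following property. For every design in this set and all $\lambda_1>0$, $\lambda_2\ge0$, $a>0$, and $\boldsymbol\varepsilon\in\mathbb R^m$, the probability of recovery over the signs is at most $d^{-c_\delta}$.*

For the positive result, let $\boldsymbol\varepsilon\sim N(0,\sigma^2I)$ be independent of the design, with $\sigma\ge0$. Define

$$l=\max\{k\le L:N_k\le s\},\quad v=\frac{N_l}{s}+\frac{s}{N_{l+1}},\quad \nu^2=\frac{\sigma^2}{a^2m\,g_{l+1}},\quad \varrho=\sqrt{\frac{\log s}{\log m}}. \tag{2.3}$$

**Theorem 2.** *Let assumptions 1 to 3 hold with this gaussian noise, and suppose that for a fixed $\delta>0$,*

$$\Theta:=2\log m\,\big[v+(1+\varrho)^2\nu^2\big]\le1-\delta. \tag{2.4}$$

*Then KENReg with $\lambda_1=2ag_{l+1}/(1+\varrho)$ and any $\lambda_2\in[0,g_{l+1}/d]$ achieves recovery with probability tending to 1.*

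The two terms of $v$ have a product of order $1/d$, so at most one of them matters. This gives the following corollary.

**Corollary 1.** *Let assumptions 1 to 3 hold with gaussian noise satisfying $\sigma^2\log m/a^2\to0$, and fix $\delta\in(0,1)$. If for each $k=1,\dots,L$,*

$$s\le(1-\delta)\frac{N_k}{2\log m}\qquad\text{or}\qquad s\ge(1+\delta)\,2N_k\log m,$$

*then some deterministic tuning achieves recovery with probability tending to 1. If instead equation 2.2 holds for some $l\in\{1,\dots,L\}$, the probability tends to 0 for every deterministic tuning. For $s<N_L$, the noise condition can be relaxed to $\sigma/a=O(1)$.*

Some remarks on the scope of these results follow.

- The first edge, $s=d/(2\log m)$, coincides with the threshold of Wainwright (2009). The other $2L-1$ edges have no counterpart in that model.
- The tuning in theorem 1 may depend on the design, the support, and the noise. By a union bound, the failure extends to any data-driven choice among $d^{o(1)}$ parameter pairs listed before the responses are seen, such as cross-validation over a polylogarithmic number of grid points. A response-dependent search over a continuum of pairs is not covered.
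- We do not claim that the constant multiplying $\nu^2$ in equation 2.4 is necessary. Theorem 3 in section 5 shows that its order is.

## 3 Analysis inside the Windows

We write $X\prec Y$ for $|X|\le d^{o(1)}Y$. The symbol $\eta$ stands for $d^{-c}$, where $c>0$ depends only on $\theta$ and $\gamma$ and may be decreased finitely many times. Unmarked norms are Euclidean or operator norms. The matrix $\Psi_T$ consists of the rows of $\Psi$ in $T$, and $X_{\cdot T}$ consists of the columns of $X$ in $T$. Subscripts such as $\le l$ collect the corresponding degrees. Assumptions 1 and 2 give

$$d^{-1}\prec g_{k+1}/g_k\le\eta\qquad(0\le k\le L). \tag{3.1}$$

**3.1 Estimates on the Design.**

**Lemma 1.** *With probability $1-o(1)$, the following hold for all $j\ne j'$, all $1\le k\le L$, and $T=S\cup\{j\}$.*

*(a) $\|\Psi^\top\Psi/m-I\|\le\eta$, $\|E\|\le\eta$, and $\|\Psi_T\|\le\eta\sqrt m$.*

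*(b) $\|(Q_k)_{TT}-I\|\prec\sqrt{s/N_k}+s/N_k$.*

*(c) $(Q_k)_{jj'}\prec N_k^{-1/2}$, and*

$$\sum_{i\in S\setminus\{j\}}(Q_k)_{ji}^2=(1+O(\eta))\frac s{N_k},\qquad \sum_{i\in S\setminus\{j,j'\}}(Q_k)_{ji}(Q_k)_{j'i}\prec\frac s{N_k}\big(N_k^{-1/2}+s^{-1/2}\big).$$

From now on, the design satisfies lemma 1. The nonzero eigenvalues of $\Psi\Xi\Psi^\top$ are then at least of order $m/d^L$ in absolute value. Thus the smallest singular value of $K$ is $|\kappa|+o(1)$, and KENReg has a unique solution even when $\lambda_2=0$.

For $T$ as in the lemma, which includes $T=S$, equation 2.1 gives $K_{\cdot T}/\sqrt m=V\Phi$. Here $V=[\Psi/\sqrt m,\ (I+E/\kappa)_{\cdot T}]$, and $\Phi$ stacks the blocks

$$\Phi_k=(\hat h_k/N_k)\Psi_{k,T}^\top\quad(k\le L),\qquad \Phi_{L+1}=\kappa I/\sqrt m .$$

By part a, $V^\top V=I+Z$ with $\|Z\|=O(\eta)$. Since $\Phi_k^\top\Phi_k=(\Gamma_k)_{TT}$,

$$G_{TT}=\Phi^\top(I+Z)\Phi,\qquad (1-O(\eta))\Gamma_{TT}\preceq G_{TT}\preceq(1+O(\eta))\Gamma_{TT}. \tag{3.2}$$

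**3.2 Decomposing the Recovery Event.** Put $\lambda=\lambda_1/2$, $t=\lambda+a\lambda_2$, $w=K\boldsymbol\varepsilon/m$, and

$$H=(G_{SS}+\lambda_2I)^{-1},\qquad M=G_{SS}H,\qquad B=G_{S^cS}H .$$

The optimality conditions force a solution with support $S$ and signs $\zeta$ to equal $a\zeta-tH\zeta+Hw_S$ on $S$. Recovery is therefore equivalent to the two conditions

$$\zeta_i\,(a\zeta-tH\zeta+Hw_S)_i>0\quad(i\in S), \tag{3.3}$$

$$\|tB\zeta+w_{S^c}-Bw_S\|_\infty\le\lambda. \tag{3.4}$$

Multiply the first by $\lambda_2/t$, use $\lambda_2H=I-M$, and put $\tau_0=\lambda/t$. Recovery then implies

$$\zeta_i(M\zeta+z')_i\ge\tau_0\quad(i\in S),\qquad \|B\zeta+z\|_\infty\le\tau_0, \tag{3.5}$$

for vectors $z$ and $z'$ that do not depend on $\zeta$.

The next proposition ties the diagonal of $M$ to the rows of $B$ through a single number $\mu$.

**Proposition 1.** *Let $1\le l\le L$ and $q:=s/N_l=d^{o(1)}$. Put $\mu=\operatorname{tr}((\Gamma_l)_{SS}H)/s>0$. For $U\subseteq S$ with $|S\setminus U|\le d^{1/8}$, let $b_j$, $j\notin S$, be the rows of $B_{\cdot U}$, and put*

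$$\beta=\|B_{\cdot U}\|_F/\sqrt m,\qquad u_j=q^{-1/2}\big((Q_l)_{ji}\big)_{i\in U}.$$

*Then, uniformly in $U$ and $\lambda_2\ge0$,*

$$\frac1s\sum_{i\in U}M_{ii}\le(1+o(1))(1+q)\mu+\eta\beta, \tag{3.6}$$

$$\frac1m\sum_{j\notin S}\langle u_j,b_j\rangle\ge(1-o(1))\sqrt q\,\mu-\eta\beta. \tag{3.7}$$

In the leading terms, the ridge parameter appears only through $\mu$, which cancels in their ratio $\sqrt q/(1+q)$. This is why the windows do not depend on $\lambda_2$.

**3.3 Anticoncentration of the Signs.** Spink (2016, theorem 1) proved that a real quadratic function on the $n$-dimensional discrete cube has at most $\binom n{\lfloor n/2\rfloor}$ strict local maxima. A uniform sign vector is thus a strict local maximum with probability at most $n^{-1/2}$. We need this result and two more bounds.

**Lemma 2.** *Let $v_i$ be Euclidean vectors and $\tau>0$, with $\sum_i\min(\|v_i\|^2,\tau^2)\ge5n\tau^2$. Then, uniformly in $z$,*

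$$\mathbb P\Big(\Big\|\sum_i\zeta_iv_i+z\Big\|\le\tau\Big)=O(n^{-1/2}).$$

**Proof.** Greedily choose $n$ disjoint blocks of indices, each with $\sum\|v_i\|^2\ge4\tau^2$. Each signed block sum $X$ satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$, so the Paley-Zygmund inequality gives $\mathbb P(\|X\|>\tau)\ge3/16$. Outside an event of probability $O(1/n)$, at least $n/10$ block sums have norm above $\tau$.

Multiply each block by a fresh uniform sign, which preserves the distribution. Condition on everything except the fresh signs of the large blocks. If the total has norm at most $\tau$, then flipping any one of these signs makes its norm exceed $\tau$. The signs then form a strict local minimum of the squared norm, and Spink's bound applies. (This last step is the theorem of Kleitman, 1970.) ∎

**Lemma 3.** *Fix $\delta\in(0,1)$, and put $\Lambda=\sqrt{2(1-\delta)\log m}$. Let $\tau>0$, and let $u_j,b_j$ be vectors indexed by a set $J$ with $|J|\ge m^{1-\delta/4}$. Suppose that for all distinct $j,j'\in J$,*

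$$\|u_j\|\le1+o(1),\qquad\|u_j\|_\infty\le d^{-1/3},\qquad|\langle u_j,u_{j'}\rangle|\le d^{-1/3},$$

$$\|b_j\|\le d^{1/20}\tau,\qquad\Lambda\langle u_j,b_j\rangle\ge(1+\delta)\tau .$$

*Then there is $c'=c'(\delta)>0$ such that, for large $d$ and all real numbers $z_j$,*

$$\mathbb P\Big(\max_{j\in J}|\langle b_j,\zeta\rangle+z_j|\le\tau\Big)\le d^{-c'}.$$

Lemma 3 requires no incoherence of the $b_j$ themselves.

**3.4 Bounding the Recovery Probability.**

**Proof of Theorem 1.** Put $q=s/N_l$ and $\delta'=\delta/10$. The function $q/(1+q)^2$ is unimodal, so equation 2.2 gives

$$2\log m\,\frac q{(1+q)^2}\ge1+\delta-o(1). \tag{3.8}$$

Let $\eta=d^{-c}$ be as in proposition 1, and put $n=\lceil d^{\min(c,\delta')/100}\rceil$ and $\tau=\max(\tau_0,\mu)$. We bound the probability of equation 3.5 in three cases. Which case occurs does not depend on $\zeta$.

*Case 1: At least $n$ indices satisfy $M_{ii}<\tau_0$.* Select $n$ of them, and condition on the other signs. For each selected $i$, equation 3.5 gives

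$$\zeta_i\Big(\sum_{k\ne i}M_{ik}\zeta_k+z'_i\Big)\ge\tau_0-M_{ii}>0 .$$

Since $M$ is symmetric, the selected signs form a strict local maximum of $\frac12\zeta^\top M\zeta+\langle z',\zeta\rangle$. This has probability at most $n^{-1/2}$.

*Case 2: $\sum_{i\in S}\min(\|Be_i\|^2/m,\tau^2)\ge5n\tau^2$.* Equation 3.5 implies $\|B\zeta+z\|/\sqrt m\le\tau$. By lemma 2, this has probability $O(n^{-1/2})$.

*Case 3: Neither of the above holds.* Let $U$ consist of the indices with $M_{ii}\ge\tau_0$ and $\|Be_i\|^2/m\le\tau^2$. Then $|S\setminus U|\le6n$ and $\beta^2\le5n\tau^2$, so $\eta\beta\le d^{-c/2}\tau$. Equation 3.6 and the definition of $\tau$ give $\tau\le(1+o(1))(1+q)\mu$. Equation 3.7 then yields

$$\frac1m\sum_{j\notin S}\langle u_j,b_j\rangle\ge(1-o(1))\chi,\qquad \chi:=\frac{\sqrt q}{1+q}\,\tau=d^{o(1)}\tau .$$

By lemma 1c, $\|u_j\|\le1+o(1)$, $\|u_j\|_\infty\prec d^{-1/2}$, and $\langle u_j,u_{j'}\rangle\prec d^{-1/2}+n/s$.

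Let $J_1$ be the set of $j\notin S$ with $\langle u_j,b_j\rangle\ge(1-\delta')\chi$. The Cauchy-Schwarz inequality gives

$$(\delta'-o(1))\chi\le2\beta\sqrt{|J_1|/m},$$

so $|J_1|\ge d^{-o(1)}m/n$. At most $5m/n^3$ indices have $\|b_j\|>n^2\tau$. Removing them from $J_1$ leaves a set $J$ with $|J|\ge m/n^2\ge m^{1-\delta'/4}$, on which $\|b_j\|\le d^{1/20}\tau$.

Finally, $(1-\delta')^3(1+\delta)>(1+\delta')^2$. By equation 3.8, every $j\in J$ therefore satisfies

$$\sqrt{2(1-\delta')\log m}\ \langle u_j,b_j\rangle\ge(1+\delta')\tau .$$

Condition on the signs outside $U$, absorb their contribution into $z$, and apply lemma 3 with $\delta'$. Since $\tau_0\le\tau$, equation 3.5 has probability at most $d^{-c'}$. ∎

## 4 Sparse Recovery outside the Windows

At an edge, $s$ differs from some $N_k$ only by a logarithmic factor. We therefore need spectral estimates that lose no logarithm.

**Lemma 4.** *Let $0\le l\le L$ and $1\le k\le L$. If $s/N_l\to\infty$, then $\|\Psi_{\le l,S}^\top\Psi_{\le l,S}/s-I\|\to0$ in probability. If $s/N_k\to0$, then $\|(Q_k)_{SS}-I\|\to0$ in probability.*

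In this section, $l$ and $v$ are given by equation 2.3, and $g=g_{l+1}$.

**Proposition 2.** *Suppose that $v\to0$ and $0\le\lambda_2\le g/d$. For $T=S\cup\{j\}$, put $H^{(j)}=(G_{TT}+\lambda_2I)^{-1}$. With probability $1-o(1)$, simultaneously for all $j\le m$,*

$$\|gH^{(j)}e_j-e_j\|\le(1+o(1))\sqrt v+\eta .$$

**Proof.** Restrict all matrices to $T$, and write $\Gamma/g=I+\Delta+\Gamma_{\le l}/g$. If $l=L$, then $\Delta=0$. Otherwise $\Delta=Q_{l+1}-I+O(\eta)$, by equation 3.1 and lemma 1b. In both cases, lemmas 1c and 4 give

$$\|\Delta e_j\|\le(1+o(1))\sqrt{s/N_{l+1}}+O(\eta),\qquad\|\Delta\|=o(1).$$

In particular, $\Gamma\succeq gI/2$. Equation 3.2 and $\lambda_2\le g/d$ now give $gH^{(j)}=g\Gamma^{-1}+O(\eta)$.

Let $\Pi$ be the orthogonal projection onto the range of $\Psi_{\le l,T}$, which is also the range of $\Gamma_{\le l}$. By lemma 4 and equation 3.1,

$$\|\Pi e_j\|^2\le(1+o(1))\frac{N_l}s,\qquad \frac{\Gamma_{\le l}}g\succeq\frac{s\,g_l}{2N_l\,g}\Pi\succeq\frac1{2\eta}\Pi .$$

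Let $F$ be the inverse of $\Pi^\perp(I+\Delta)\Pi^\perp$ on the range of $\Pi^\perp$, extended by zero. In the block decomposition of $\Gamma/g$ along $\Pi^\perp$ and $\Pi$, the off-diagonal block has norm $o(1)$, and the Schur complement on the range of $\Pi$ is at least $1/(2\eta)$. Block inversion gives $g\Gamma^{-1}=F+O(\eta)$.

We have $\|F\|\le1+o(1)$ and $F-I=-\Pi-F\Delta\Pi^\perp$. Therefore,

$$\|Fe_j-e_j\|\le(1+o(1))\big(\|\Pi e_j\|+\|\Delta e_j\|\big).$$

The claim follows because $\sqrt{N_l/s}+\sqrt{s/N_{l+1}}\le\sqrt v+O(d^{-1/4})$. ∎

**Proof of Theorem 2.** Equation 2.4 gives $v\to0$. Condition on a design for which proposition 2 holds. The tuning satisfies $ga=(1+\varrho)\lambda$ and $t=(1+o(1))\lambda$.

Let $j\notin S$, and let $b_j$ be row $j$ of $B$. The vector $(-b_j,1)$ equals $H^{(j)}e_j/H^{(j)}_{jj}$. Hence,

$$\|b_j\|^2\le(1+o(1))v+O(\eta),\qquad \frac1m\|K_{\cdot j}-K_{\cdot S}b_j\|^2\le\frac1{H^{(j)}_{jj}}=(1+o(1))g .$$

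Coordinate $j$ in equation 3.4 is $t\langle b_j,\zeta\rangle+\langle K_{\cdot j}-K_{\cdot S}b_j,\boldsymbol\varepsilon\rangle/m$. It is subgaussian with variance proxy at most

$$(1+o(1))\Big(\lambda^2v+\frac{\sigma^2g}m\Big)+O(\eta\lambda^2)=\frac{\lambda^2(\Theta+o(1))}{2\log m}. \tag{4.1}$$

Equation 3.4 thus fails with probability at most $2m^{1-1/(1-\delta+o(1))}\to0$.

For $i\in S$, multiplying the left side of equation 3.3 by $g$ gives

$$(ga-tgH_{ii})+\zeta_i\Big(-t\sum_{k\ne i}gH_{ik}\zeta_k+g(Hw_S)_i\Big).$$

By proposition 2 with $j=i$, the first term is $(\varrho+o(1))\lambda$. The expression in parentheses again has the variance proxy in equation 4.1, because $(Hw_S)_i$ has variance $\sigma^2(HG_{SS}H)_{ii}/m\le\sigma^2H_{ii}/m$. Now $\varrho$ is bounded away from zero, and $\varrho^2\log m=\log s$. So equation 3.3 fails with probability at most $2s^{1-1/(1-\delta+o(1))}\to0$. ∎

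## 5 Interplay among Recovery, Interpolation, Kernelization, and Noise

**5.1 The Windows Sit at the Peaks of Multiple Descent.** The vector $B\zeta$ lists the predictions outside $S$ of kernel ridge regression with Gram matrix $G$, trained on $S$ with the pure noise labels $\zeta$. For $\lambda_2=0$ and $\boldsymbol\varepsilon=0$, equation 3.4 asks that the interpolant of these labels stay in $[-1,1]$ at all other points.

The sparsity $s$ thus plays the role of a sample size. The quantity $v$ has the form of the variance term in benign overfitting (Bartlett, Long, Lugosi, & Tsigler, 2020). The peaks of the interpolation error at the sample sizes $N_l$ are known as multiple descent (Liang, Rakhlin, & Zhai, 2020; Hu & Lu, 2022). A related leave-one-out condition produces a single sharp threshold for support vector proliferation with isotropic gaussian features (Ardeshir, Sanford, & Hsu, 2021). These works do not treat support recovery.

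**5.2 Kernelization Improves Sparse Recovery.** Consider the classical elastic net whose atoms are the vectors $x_i\in\mathbb R^d$, or KENReg with the linear kernel. At a solution with the correct signs, the optimality conditions provide a linear function with sign $\zeta_i$ at each $x_i$, $i\in S$. By Cover (1965), the probability that such a function exists tends to 0 once $s\ge(2+\delta)d$.

Under the assumptions of corollary 1, KENReg succeeds for all $s$ from $(1+\delta)2N_L\log m$ up to $m^{1-\gamma}$. The improvement suggested by Feng et al. (2016) is therefore polynomial in this model, but it is interrupted by the windows.

**5.3 Optimality of the Noise Condition.** The windows are not caused by a lack of information. Since $\|K^{-1}\|=O(1)$, thresholding $K^{-1}\mathbf y$ at $a/2$ recovers the signs for any $s$ if $\sigma^2\log m/a^2\to0$. For $l<L$, theorem 2 tolerates far more noise, with $\sigma^2/a^2$ of order $m/(d^{l+1}\log m)$. No estimator improves on this order.

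**Theorem 3.** *Let assumptions 1 to 3 hold with gaussian noise and $\sigma>0$, but draw $S$ independently and uniformly among the sets of size $s$. In the notation of equation 2.3, suppose that $s\ge N_l\log m$. Then every estimator identifies $S$ with probability at most*

$$\frac{1+o(1)}{2\nu^2\log(m/s)}+o(1).$$

**Proof.** We may assume that $\nu^2\ge1/(4\log m)$, since the bound is otherwise trivial. Then $a^2/\sigma^2=O(\log m)$. Condition on a design satisfying the first two estimates of lemma 1a, which do not involve $S$.

The covariance of $\boldsymbol\alpha_\star$ is $(a^2s/m)I$. The mutual information between $\boldsymbol\alpha_\star$ and $\mathbf y$ is therefore at most $\frac12\log\det(I+a^2sG/\sigma^2)$. Since $\|G\|=O(m)$, the largest $N_0+\dots+N_l$ eigenvalues of $G$ contribute $O(N_l\log m)=O(s)$. By the Eckart-Young theorem and equations 2.1 and 3.1, the other eigenvalues sum to at most

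$$\frac1m\Big\|K-\sum_{k\le l}\hat h_kQ_k\Big\|_F^2=(1+o(1))\,m\,g_{l+1}.$$

The information is thus at most $O(s)+(1+o(1))s/(2\nu^2)$. Fano's inequality and $\log\binom ms\ge s\log(m/s)$ complete the proof. ∎

When $v\log m\to0$, the noise variances in theorems 2 and 3 differ asymptotically by the bounded factor $(1+\varrho)/(1-\varrho)$.

## 6 Conclusion

Under assumptions 1 to 3, we obtained the following results.

- At low noise, KENReg recovers the signed support outside $\lfloor\theta\rfloor$ windows of sparsity levels and fails inside them. The edges are $N_l/(2\log m)$ and $2N_l\log m$, to first order.
- No fixed choice of the ridge parameter narrows a window.
- Away from the windows, KENReg tolerates gaussian noise of the optimal order.

Integer values of $\theta$, unequal magnitudes, and the exact noise threshold remain open.

## Appendix: Technical Proofs

**A.1 Proofs of Lemmas 1 and 4.** We use hypercontractivity (Beckner, 1992): a polynomial $f$ of degree at most $k$ on the sphere satisfies $\|f\|_{L^p}\le(p-1)^{k/2}\|f\|_{L^2}$ for $p\ge2$. Orthonormality gives

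$$\mathbb E_x\,P_k(\langle x,x'\rangle)P_k(\langle x,x''\rangle)=P_k(\langle x',x''\rangle)/N_k. \tag{A.1}$$

If $U$ is a uniformly random subset of $T$, each off-diagonal position lies in $U\times(T\setminus U)$ with probability $1/4$. Hence,

$$\|(Q_k)_{TT}-I\|\le4\,\mathbb E_U\|(Q_k)_{U,T\setminus U}\|. \tag{A.2}$$

**Proof of Lemma 1.** Each bound written with $\prec$ below is exceeded by a factor $d^{\,\iota}$ with probability $O(d^{-D})$, for all fixed $\iota,D>0$. Union bounds over polynomially many indices are therefore allowed.

The entry bound in part c follows from equation A.1 and hypercontractivity. Given $x_j$ and $x_{j'}$, the sums in part c have independent terms with $L^p$ norms $O_p(1/N_k)$. The means of these terms are $1/N_k$ and $(Q_k)_{jj'}/N_k$, respectively. By the Marcinkiewicz-Zygmund inequality, both sums deviate from their means by $\prec\sqrt s/N_k$. This proves part c.

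Now fix any degree $k\ge1$ and any set $T$ of $n\le m$ indices. Since $\|\psi_k(x)\|^2=N_k$, the matrix Bernstein inequality (Tropp, 2012) gives

$$\|\Psi_{\le k,T}^\top\Psi_{\le k,T}-nI\|\prec\sqrt{nN_k}+N_k .$$

This proves the first and third claims of part a. It also gives $\|(Q_k)_{TT}\|\prec1+n/N_k$.

Given the points in $T\setminus U$, the rows of $(Q_k)_{U,T\setminus U}$ are independent. By equation A.1, their second moment matrix has norm $\prec(1+n/N_k)/N_k$, and their squared lengths are $\prec n/N_k$. After truncating the lengths, the matrix Chernoff inequality (Tropp, 2012) gives

$$\|(Q_k)_{U,T\setminus U}\|^2\prec(n/N_k)(1+n/N_k).$$

These norms never exceed $n$, so the bound holds in every fixed $L^p$ and can be averaged over $U$. Equation A.2 yields $\|(Q_k)_{TT}-I\|\prec\sqrt{n/N_k}+n/N_k$, which contains part b.

Taking $n=m$ shows that the terms of $E$ with $L<k\le2L+3$ have total norm $\prec\sqrt{m/N_{L+1}}$. By orthogonality, the remainder has expected squared Frobenius norm at most $m^2\sum_{k>2L+3}\hat h_k^2/N_k=O(d^{-2})$. Markov's inequality now gives $\|E\|\le\eta$ with probability $1-o(1)$. ∎

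**Proof of Lemma 4.** We use corollary 2 of Tikhomirov (2018). Let $X_1,\dots,X_N$ be independent copies of a centered isotropic vector in $\mathbb R^n$ whose unit marginals have bounded eighth moments, with $N\ge2n$. Then, with probability at least $1-1/n$,

$$\Big\|\frac1N\sum_iX_iX_i^\top-I\Big\|=O\Big(\frac1N\max_i\|X_i\|^2+\sqrt{n/N}\Big). \tag{A.3}$$

In each application below, hypercontractivity supplies the moment condition.

The first claim is trivial for $l=0$. For $l\ge1$, apply equation A.3 to $\psi_{\le l}(x)$ multiplied by an independent sign.

For the second claim, enlarge $S$ to $2N_k$ independent points. Equation A.3 gives $\|(Q_k)_{SS}\|\le c_0$ with probability $1-o(1)$, for a constant $c_0$.

Fix $U\subseteq S$, and condition on points in $S\setminus U$ whose matrix $Q_k$ has norm at most $c_0$. Pad the vector

$$\sqrt{N_k/c_0}\,\big(P_k(\langle x,x_i\rangle)\big)_{i\in S\setminus U}$$

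with zeros to length $s$. It is centered, and by equation A.1 its covariance is at most $I$. Add an independent gaussian vector to make it isotropic. Take $2s$ independent copies, including those with $x=x_i$, $i\in U$.

By the proof of lemma 1c, all these copies have squared length $O(s)$ with probability $1-o(1)$. By equation A.3, the matrix they form has norm $O(\sqrt s)$, and its gaussian part does too. Thus $\|(Q_k)_{U,S\setminus U}\|=O(\sqrt{s/N_k})$ with probability $1-o(1)$, uniformly in $U$.

It follows that $\mathbb E\,\mathbb E_U\min(\|(Q_k)_{U,S\setminus U}\|,c_0)\to0$. On the event $\|(Q_k)_{SS}\|\le c_0$, the truncation has no effect. Equation A.2 and Markov's inequality complete the proof. ∎

**A.2 Proof of Proposition 1.** Take $T=S$ in equation 3.2, and restrict the matrices $\Gamma_k$ and $Q:=Q_l$ to $S$. Put

$$g=g_l,\qquad \omega_0=g_{l+1}/g,\qquad \omega=\omega_0+\lambda_2/g .$$

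By lemma 1b and equation 3.1, $\|Q\|\prec1$ and $\Gamma_{>l}=g_{l+1}(I+O(\eta))$. Hence, in the semidefinite order,

$$H^{-1}=(1\pm O(\eta))(\Gamma_{<l}+gQ+g\omega I). \tag{A.4}$$

In particular, $\|H\|\le2/(g\omega)$ and $\|\Phi H^{1/2}\|\le2$.

*Step 1: Two trace inequalities.* Let $\Pi$ project onto the range of $\Gamma_{<l}$. Its rank is $O(d^{l-1})$, so $\operatorname{tr}(\Pi^\perp Q)=(1-O(\eta))s$. By the Cauchy-Schwarz inequality and equation A.4,

$$\operatorname{tr}(\Pi^\perp Q)^2\le\operatorname{tr}(QH)\,\operatorname{tr}(Q^{1/2}\Pi^\perp H^{-1}\Pi^\perp Q^{1/2})\le(1+O(\eta))\,s\mu\,(\|Q\|_F^2+\omega s).$$

Lemma 1c gives $\|Q\|_F^2\le(1+O(\eta))s(1+q)$. Therefore,

$$1\le(1+O(\eta))(1+q+\omega)\mu,\qquad\text{and so}\qquad\frac1{1+\omega}\prec\mu. \tag{A.5}$$

Taking the trace of equation A.4 against $H$ gives $\mu+g\omega\operatorname{tr}(H)/s\le1+O(\eta)$. Bound the right side by equation A.5, subtract $\mu$, and multiply by $\omega_0/\omega\le1$. This yields

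$$g_{l+1}\operatorname{tr}(H)/s\le\big[q+\omega_0+O(\eta)(1+q)\big]\mu .$$

Since $\omega_0\le\eta$,

$$\operatorname{tr}(\Gamma_{\ge l}H)/s\le(1+O(\eta))(1+q)\mu. \tag{A.6}$$

*Step 2: Degrees at least $l$.* Let $Z_k$ be block row $k$ of $Z$. By equation 3.2,

$$M=\sum_{k=0}^{L+1}M_k,\qquad M_k=\Gamma_kH+\Phi_k^\top Z_k\Phi H .$$

We claim that for $k\ge l$,

$$\frac1s\sum_{i\in U}(M_k)_{ii}=\frac1s\operatorname{tr}(\Gamma_kH)+O(\eta\mu). \tag{A.7}$$

For these degrees, $\|\Phi_k\|^2\prec g$.

Suppose first that $\omega\le1$, so that $1\prec\mu$. The bound $\|\Phi H^{1/2}\|\le2$ gives $|\operatorname{tr}(\Phi_k^\top Z_k\Phi H)|=O(\eta s)$. Also,

$$\|M_k\|=O(\|\Phi_k\|\|H\|^{1/2})\prec\omega^{-1/2}\prec d^{1/2}.$$

Deleting $d^{1/8}$ diagonal entries thus changes the trace by $\prec d^{5/8}$. This proves the claim, since $s\ge d^{1-o(1)}$.

Suppose next that $\omega>1$, so that $1/\omega\prec\mu$. Then $\|\Gamma_kH\|\prec1/\omega$, and the deleted diagonal entries of $\Gamma_kH$ are negligible. The nuclear norm of $\Phi$ is at most

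$$\sum_{k'\le L}\sqrt{N_{k'}}\sqrt{sg_{k'}}+s|\kappa|/\sqrt m=O(\sqrt s).$$

Since $1/g\prec s$, the nuclear norm of $\Phi_k^\top Z_k\Phi H$ is $\prec\eta\sqrt{gs}/(g\omega)\prec\eta s/\omega$. This bounds every partial sum of its diagonal and proves equation A.7.

*Step 3: The polynomial part of $B$.* Put $A=K_{\cdot S}/\sqrt m=V\Phi$ and $C=\Xi\Psi^\top AH_{\cdot U}/\sqrt m$, with row blocks $C_k$. Then $(M_k)_{\cdot U}=\Psi_{k,S}C_k$ for $k\le L$. By equation 2.1,

$$B_{\cdot U}=\Psi_{S^c}C+R,\qquad\|R\|_F=O(\|AH_{\cdot U}\|_F/\sqrt m).$$

For any vector $x$, the difference $\Psi^\top Ax/\sqrt m-\Phi_{\le L}x$ has norm $O(\eta\|\Phi x\|)$. Consequently,

$$\|Ax\|\le2\|\Phi x\|=O\big((\|\Psi^\top Ax\|+\|x\|)/\sqrt m\big).$$

Apply this to the columns of $H_{\cdot U}$, and use $\|\Xi^{-1}\|=O(d^L)$:

$$\frac{\|R\|_F}{\sqrt m}=O\Big(\frac{d^L}m\|C\|_F+\sqrt{\frac sm}\,\frac{\|H\|}m\Big).$$

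Both $mg$ and $mg\omega\ge mg_{l+1}$ are bounded away from zero, so $\|H\|/m=O(1/(1+\omega))\prec\mu$. Thus $\|R\|_F/\sqrt m=O(\eta)(\|C\|_F+\mu)$. Since $\Psi_{S^c}^\top\Psi_{S^c}/m=I+O(\eta)$, we obtain

$$\|C\|_F\le2\beta+\mu,\qquad\|\Psi_{l,S^c}^\top B_{\cdot U}/m-C_l\|_F=O(\eta)(\beta+\mu). \tag{A.8}$$

*Step 4: Conclusion.* For $k<l$, we have $\|\Psi_{k,S}\|_F=\sqrt{sN_k}$, and hence

$$\frac1s\Big|\sum_{i\in U}(M_k)_{ii}\Big|\le\sqrt{N_k/s}\,\|C\|_F=O(\eta)(\beta+\mu).$$

Together with equations A.6 and A.7, this proves equation 3.6.

Finally, $u_j=\Psi_{l,U}\psi_l(x_j)/\sqrt{sN_l}$, and $\|\Psi_{l,U}\|_F\le\sqrt{sN_l}$. By equation A.8,

$$\frac1m\sum_{j\notin S}\langle u_j,b_j\rangle=\frac{\operatorname{tr}(\Psi_{l,U}\Psi_{l,S^c}^\top B_{\cdot U})}{m\sqrt{sN_l}}=\frac{\sqrt q}{s}\sum_{i\in U}(M_l)_{ii}+O(\eta)(\beta+\mu).$$

Equation A.7 with $k=l$ now gives equation 3.7. ∎

**A.3 Proof of Lemma 3.** We modify uniform signs so that a constraint is violated, while changing their law very little. The argument combines planting (see Achlioptas & Coja-Oghlan, 2008) with a truncated second moment bound of the kind used in sparse detection (Ingster, 1997).

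Define a Markov step on sign vectors as follows. Choose $j\in J$ and $\iota\in\{\pm1\}$ uniformly, and put $\varphi=\iota\Lambda u_j$. Independently for each $i$, overwrite coordinate $i$ by $\operatorname{sign}(\varphi_i)$ with probability $|\varphi_i|$.

*One step almost preserves the uniform law.* Start from uniform signs. Given $\varphi$, the output has density $\ell_\varphi(\zeta)=\prod_i(1+\varphi_i\zeta_i)$ with respect to the uniform law. Put $\ell'_\varphi=\ell_\varphi\mathbf 1\{\ell_\varphi\le m^{1-\delta/2}\}$. Since $\|\varphi\|_\infty=o(1)$, Taylor expansion gives

$$\mathbb E\,\ell_\varphi^{1+\delta/2}\le\exp\Big((1+o(1))\frac\delta4\Big(1+\frac\delta2\Big)\|\varphi\|^2\Big)\le m^{\frac\delta2(1+\frac\delta2)(1-\delta)+o(1)} .$$

Therefore,

$$1-\mathbb E\ell'_\varphi\le m^{-\frac\delta2(1-\frac\delta2)}\,\mathbb E\ell_\varphi^{1+\delta/2}\le m^{-\delta^3/4+o(1)} .$$

For two distinct choices of $(j,\iota)$,

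$$\mathbb E\,\ell'_\varphi\ell'_{\tilde\varphi}\le\prod_i(1+\varphi_i\tilde\varphi_i)\le e^{\langle\varphi,\tilde\varphi\rangle}\le1+d^{-1/4}.$$

Also $\mathbb E(\ell'_\varphi)^2\le m^{1-\delta/2}$. The average of the $2|J|$ truncated densities thus has second moment at most $1+d^{-1/4}+m^{-\delta/4}$ and mean at least $1-m^{-\delta^3/4+o(1)}$. So the average of the densities is within $d^{-c''}$ of 1 in $L^1$, for some $c''(\delta)>0$.

Run $r=\lceil\log_2d\rceil$ independent steps from a uniform vector $\zeta^0$, with choices $(j_k,\iota_k,\varphi^k)$, and call the result $\zeta^r$. Markov kernels contract total variation distance, so the law of $\zeta^r$ is within $rd^{-c''}$ of uniform.

*The output violates a constraint.* Put $D=\zeta^r-\zeta^0$. Given all the $\varphi^k$, the coordinates of $D$ are independent. Each is nonzero with probability at most $\sum_k\|\varphi^k\|_\infty\le d^{-1/4}$, and

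$$\mathbb ED_i=\sum_k\varphi_i^k\prod_{k'>k}(1-|\varphi_i^{k'}|).$$

Thus $\operatorname{Var}(D_i)\le4d^{-1/4}$ and $\|\mathbb ED-\sum_k\varphi^k\|\prec d^{-1/4}$.

Gershgorin's theorem for the Gram matrix of the $u_j$ gives

$$\Big\|\frac1{|J|}\sum_{j\in J}u_ju_j^\top\Big\|\le\frac2{|J|}+d^{-1/3}.$$

Hence $\mathbb E\langle b_{j_k},\varphi^{k'}\rangle^2\prec d^{-1/3}\max_j\|b_j\|^2$ for $k'\ne k$. Combining these estimates,

$$\mathbb E\langle b_{j_k},D-\varphi^k\rangle^2\prec d^{-1/4}\max_j\|b_j\|^2\le d^{-3/20}\tau^2 .$$

With probability at least $1-d^{-1/10}$, we therefore have $|\langle b_{j_k},D-\varphi^k\rangle|<\delta\tau$ for all $k\le r$.

The signs $\iota_k$ are independent of $\zeta^0$ and of the indices $j_k$. So with probability at least $1-2^{-r}$, some $k$ satisfies $\iota_k(\langle b_{j_k},\zeta^0\rangle+z_{j_k})\ge0$. When both events occur, this $k$ satisfies

$$\iota_k\big(\langle b_{j_k},\zeta^r\rangle+z_{j_k}\big)>\Lambda\langle u_{j_k},b_{j_k}\rangle-\delta\tau\ge\tau .$$

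For uniform signs, all constraints therefore hold with probability at most $rd^{-c''}+d^{-1/10}+d^{-1}$. ∎
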